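# THE SIZE OF THE SHAPLEY VISIBILITY GAP IN FINITE-STATE TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual Shapley credit passes only part of an action's advantage to that action's policy update. If counterfactual branches never rejoin the factual trajectory, this part is known to be $1/t$ at step $t$, so it vanishes in long tasks. We ask whether it can still vanish when a task has only $n$ states and branches can remerge. In every discounted finite task, the expected Shapley update is the policy gradient with each state's term multiplied by a *visibility*. We prove that the smallest visibility, over all $n$-state tasks, stationary policies and discount factors, is $\Theta(n2^{-n})$. Visibility is the mean reciprocal of the number of decisions that share one advantage. We show that the mean of this number is at most $2^n-1$, and that this constant is exact. For tabular policies, restoring the missing credit therefore multiplies the first-order return gain by a worst-case factor $\Theta(2^n/n)$.

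## 1 INTRODUCTION

Counterfactual Shapley Credit Assignment (Li et al., 2026) scores decisions by replaying a trajectory with some actions resampled. Anonymous (2027) showed that a later action can change earlier scores, and that a return-to-go update misses this effect. That paper calls this the update-visibility gap and computes it under a condition called first-replacement sufficiency. The update at step $t$ then keeps $1/t$ of the advantage, and their method RECAP restores the rest.

The condition is verified there for continuous tasks in which a replaced branch never returns to the factual state. In a finite task, branches can meet again, and each meeting erases the effect of earlier replacements. This raises a question: *does the number of states alone limit how much of the gradient a Shapley update can lose?*

Two answers look plausible. There might be no limit, because a policy can keep branches apart for arbitrarily long. Or the loss might be polynomial in the number of states, as it is for a uniformly random policy in a maze. Both are wrong. A limit exists, and it is exponential.

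Our contributions are:

- We express the gap in every finite task through a *sharing number*, which replaces $t$ in the $1/t$ law.
- We prove that the supremum of the mean sharing number over $n$-state tasks is exactly $2^n-1$.
- We determine the least visibility up to an absolute constant. It is $\Theta(n2^{-n})$, which also gives the worst-case value of compensation for tabular policies.

## 2 Remerging and Visibility

### 2.1 A Task in Which the Signal Does Not Fade

A *task* consists of a time-homogeneous MDP and a policy. The MDP has a set $\mathcal S$ of $n$ reachable states, finite action sets, rewards $r(s,a)$, an initial law $\nu$, and a discount $\gamma\in(0,1)$. Transitions may be random. The policy $\pi=\pi_\theta$ is stationary and differentiable, with positive action probabilities. For a horizon $T$, let $\tau$ be the factual trajectory, $H_t$ the history before $A_t$, and $Y=\sum_{t\le T}\gamma^{t-1}r(S_t,A_t)$.

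We use the counterfactual rule of Li et al. (2026), with $\pi$ as the reference policy. For a set $Z\subseteq[T]$ of replaced positions, the branch starts at $S_1^Z=S_1$. It copies $A_t$ if $t\notin Z$ and $S_t^Z=S_t$, and otherwise draws an action from $\pi$. It copies $S_{t+1}$ if its state and action both match the factual ones, and otherwise draws a fresh transition. Its return is $Y^Z$.

Under $\Pr_u$, each position is left out of $Z$ independently with probability $u$. The integral form of the Shapley value (Owen, 1972) gives the scores

$$\phi_t=\int_0^1\mathbb E_u\big[Y^{Z\setminus\{t\}}-Y^{Z\cup\{t\}}\mid\tau\big]\,du. \tag{1}$$

Consider two states, with $S_{t+1}=A_t\in\{0,1\}$ and a uniform policy. The probability that the branches match satisfies $m_1=1$ and $m_{t+1}=(1+um_t)/2$. By Proposition 1 below, the update keeps the fraction $\int_0^1m_t\,du$ of the advantage.

| Fraction kept | $t=1$ | $t=2$ | $t=3$ | $t\to\infty$ |
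|---|---|---|---|---|
| No remerging | $1$ | $1/2$ | $1/3$ | $0$ |
| Two-state task | $1$ | $3/4$ | $17/24$ | $\ln 2$ |

The entry $3/4$ agrees with the opening example of Anonymous (2027), where an advantage of $50$ receives credit $37.5$.

### 2.2 What Does a Stepwise Update Keep?

Let $\alpha_t=\gamma^{t-1}(Q_t(S_t,A_t)-V_t(S_t))$ be the discounted advantage. Following Anonymous (2027), define the omitted credit by

$$D_t=\mathbb E\Big[\sum_{j<t}\phi_j\,\Big|\,H_t,A_t\Big]-\mathbb E\Big[\sum_{j<t}\phi_j\,\Big|\,H_t\Big].$$

**Proposition 1 (Visibility is a matching probability).** *Let $\omega_t=\int_0^1\Pr_u(S_t^Z=S_t\mid H_t)\,du$. Then*

$$\mathbb E\Big[\sum_{j\ge t}\phi_j\,\Big|\,H_t,A_t\Big]=\omega_t\alpha_t,\qquad D_t=(1-\omega_t)\alpha_t.$$

If every replacement separated the branches permanently, the integrand would be $u^{t-1}$ and we would recover $\omega_t=1/t$.

We now collect all visits to a state. Define

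$$d(s)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr(S_t=s),\qquad \rho_s(u)=\frac{1-\gamma}{d(s)}\sum_{t\ge1}\gamma^{t-1}\Pr\nolimits_u(S_t=S_t^Z=s).$$

The *visibility* of $s$ is $w(s)=\int_0^1\rho_s(u)\,du$. It does not depend on the rewards.

Let $h_\phi$ be the limit, as $T\to\infty$, of the expected update $\mathbb E[\sum_t\nabla_\theta\log\pi(A_t\mid S_t)\sum_{j\ge t}\phi_j]$. Let $g=\nabla J$ be the gradient of the infinite-horizon return. Proposition 1, dominated convergence and the policy-gradient theorem give

$$h_\phi=\sum_sw(s)\,g_s,\qquad g=\sum_sg_s,\qquad g_s=\frac{d(s)}{1-\gamma}\sum_a\nabla_\theta\pi(a\mid s)\,Q(s,a). \tag{2}$$

### 2.3 How Many Decisions Share an Advantage?

The $1/t$ law arises because $t$ positions split one advantage equally. With remerging, the number of positions is random.

**Proposition 2 (Sharing number).** *For each state $s$ there is a positive integer-valued random variable $N_s$ with $\rho_s(u)=\mathbb E[u^{N_s-1}]$. In particular, $w(s)=\mathbb E[1/N_s]$.*

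The variable $N_s$ counts the current decision together with the earlier decisions in a random orthogonal component of the event $\{S_t=s\}$. Appendix A.1 proves both propositions.

## 3 A Floor on Visibility

### 3.1 The Largest Mean Sharing Number

Write $d(B)=\sum_{s\in B}d(s)$. Let $L(d)$ be the number of distinct values of $d(B)$ over nonempty sets $B\subseteq\mathcal S$.

**Theorem 1 (Exact bound on sharing).** *In every task and at every state,*

$$\mathbb E N_s\le L(d)\le 2^n-1.$$

*For every $n$, the supremum of $\mathbb EN_s$ over $n$-state tasks equals $2^n-1$, even with deterministic transitions.*

The proof follows, backward in time, the set of states that lead to $s$. An earlier decision matters when it could move the trajectory into or out of this set. Each such opportunity makes the occupancy of the set fluctuate. The occupancy takes only $L(d)+1$ values, and a concave potential limits the fluctuation that each gap between them can support (Appendix A.2).

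The extremal tasks have one hub and $n-1$ traps. Each trap is entered much more rarely than the previous one and holds the agent much longer. A new trap creates a second way for the branches to disagree at the hub: one of them has entered that trap alone. This changes the mean sharing number from $m$ to $2m+1$ (Appendix A.3).

### 3.2 The Least Visibility

Let $w_n^*$ be the infimum of $w(s)$ over all $n$-state tasks and all their states. Theorem 1 and Jensen's inequality give $w_n^*\ge1/(2^n-1)$. The true value is larger by a factor of order $n$.

**Theorem 2 (Visibility floor).** *There is an absolute constant $c_0>0$ such that, for every $n\ge2$,*

$$\max\Big\{\frac1{2^n-1},\ \frac{c_0\,n}{2^n}\Big\}\ \le\ w_n^*\ \le\ \frac{\ln(2^n-1)}{2^n-2}.$$

*Thus $w_n^*=\Theta(n2^{-n})$.*

Jensen's inequality would be nearly tight if the branches had to survive several highly sensitive stages in succession. We show that $n$ states cannot hold two such stages. If one state is nearly as sensitive as possible, deleting it makes every other state exponentially less sensitive than the maximum. This yields $\rho_s(1-\epsilon)\ge1/(2+2^{n+4}\epsilon)$ over an exponentially wide range of $\epsilon$. Integration supplies the factor $n$ (Appendix A.4).

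### 3.3 How Much Can Compensation Add?

Adding $D_t$ to the learning signal changes the expected update from $h_\phi$ to $g$. Anonymous (2027) measures the first-order benefit by $\kappa_D=g^\top(g-h_\phi)$.

**Corollary 1 (Worst-case value of compensation).** *For tabular softmax policies in $n$-state tasks,*

$$w_n^*\|g\|^2\le g^\top h_\phi\le\|g\|^2,$$

*and the constant $w_n^*$ cannot be improved. Hence $\kappa_D\ge0$, and the supremum of $\|g\|^2/g^\top h_\phi$ over tasks with $g\ne0$ is $1/w_n^*=\Theta(2^n/n)$.*

The proof is in Appendix A.5.

## 4 Reference Cases

**Balanced tasks.** Suppose $n\ge2$ and the policy's transition matrix is irreducible, aperiodic and doubly stochastic, with deterministic environment dynamics. The uniform policy in a connected grid maze is an example, if blocked moves leave the state unchanged. As $\gamma\to1$, every state has

$$\rho_s(u)\to\frac1{u+n(1-u)},\qquad w(s)\to\frac{\ln n}{n-1}. \tag{3}$$

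Appendix A.5 verifies this. The upper bound in Theorem 2 is the same expression with $2^n-1$ in place of $n$. An $n$-state task can thus hide as much credit as a maze with $2^n-1$ cells.

**Frequently visited states.** Every state satisfies $w(s)\ge d(s)$ (Appendix A.5). Exponential loss therefore occurs only at rarely visited states. Such a state can still carry the entire gradient, as in the proof of Corollary 1.

**Individual time steps.** The floor applies to the sum over visits that enters Eq. (2). It fails for a single step. Suppose a fair action either stays at a state or leaves it forever. On the event of still being there at step $t$, we have $\omega_t=\int_0^1((1+u)/2)^{t-1}du\le2/t$.

## 5 Related Work

Li et al. (2026) introduced the credit rule. The closest work is Anonymous (2027), from which we take update visibility, $D_t$, $\kappa_D$ and the $1/t$ law. Nota & Thomas (2020) and Laroche & Tachet des Combes (2021) study policy updates with altered state weights. The latter prove monotone tabular improvement for general weights, so the new content of Corollary 1 is its constant. We know of no earlier lower bound on the Shapley weights that is uniform in the policy and the discount.

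Proposition 2 uses the standard link between resampling and orthogonal decompositions (O'Donnell, 2014). Owen (2014) used equal splitting of orthogonal components to compute Shapley values. Our backward set process is a voter model (Holley & Liggett, 1975), whose occupancy martingale is classical (Hassin & Peleg, 2001). The perturbation bounds of O'Cinneide (1993), which depend only on the number of states, suggested seeking a bound through this $2^n$-state process.

Amir et al. (2021) study voter-model noise sensitivity through an explicit invariant law for a coupled pair of walks. Eq. (3) is a calculation of the same kind. The effective population size of Allen et al. (2020), an average of remeeting times, is a close relative of $\mathbb EN_s$. It equals $n$ on balanced graphs and is about $3n/2$ in their strongest examples. Their model has asynchronous steps and no self-loops, so our construction does not transfer to it unchanged.

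## 6 Conclusion

Remerging stops the Shapley signal from fading with the horizon. In an $n$-state task, one advantage is shared among at most $2^n-1$ decisions on average, and the least visible fraction of a state's gradient is $\Theta(n2^{-n})$.

We have not determined the leading constant of $w_n^*$. The extremal tasks use widely separated action probabilities and discounts close to one. The results concern expected updates from exact scores, with the sampling policy as reference, and do not address estimation variance.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked or independently reviewed.

## REPRODUCIBILITY STATEMENT

There are no experiments. The appendix contains the proofs and states the standard results they use.

## A Appendix

### A.1 Visibility and the Sharing Number

**Random tables.** For all $t,s,a$, independently draw actions $\xi_t(s),\xi_t'(s)\sim\pi(\cdot\mid s)$ and a next state $\zeta_t(s,a)$ from the transition kernel. The factual trajectory uses $\xi$ and $\zeta$. Branch $Z$ uses the same $S_1$ and $\zeta$, with $\xi_t'$ in place of $\xi_t$ for $t\in Z$. Conditioning on $\tau$ fixes only the entries that $\tau$ reads. This construction therefore realizes the rule of Section 2.1.

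**Proof of Proposition 1.** Fix $Z\not\ni t$. Condition on $S_1$, all tables before step $t$, and $A_t$. Branches $Z$ and $Z\cup\{t\}$ agree up to the state $S_t^Z$.

The remaining return of branch $Z\cup\{t\}$ has mean $\gamma^{t-1}V_t(S_t^Z)$. That of branch $Z$ has the same mean if $S_t^Z\ne S_t$, and mean $\gamma^{t-1}Q_t(S_t,A_t)$ otherwise. The difference is $\mathbf 1\{S_t^Z=S_t\}\alpha_t$.

Given $H_t$, the action $A_t$ is independent of $S_t^Z$. Hence Eq. (1) gives $\mathbb E[\phi_t\mid H_t,A_t]=\omega_t\alpha_t$. It follows that $\mathbb E[\phi_j\mid H_j]=0$ for every $j$, so scores with $j>t$ have mean zero given $(H_t,A_t)$. This proves the first identity.

By efficiency, $\sum_j\phi_j=Y-\mathbb E[Y^{[T]}\mid\tau]$. Revealing $A_t$ after $H_t$ changes the conditional mean of $Y$ by $\alpha_t$. It does not change that of $Y^{[T]}$, which never uses $\xi_t$. Subtracting the first identity gives the second. ∎

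**Proof of Proposition 2.** Given $S_1$ and $\zeta$, the indicator $F_t=\mathbf 1\{S_t=s\}$ is a function of the independent tables $\xi_1,\dots,\xi_{t-1}$. It has an orthogonal decomposition $F_t=\sum_{C\subseteq[t-1]}F_{t,C}$ in which averaging out the tables in $Z$ deletes exactly the terms with $C\cap Z\ne\varnothing$ (O'Donnell, 2014, Section 8.3).

For fixed $Z$, the factual and counterfactual indicators are independent and identically distributed given their shared variables. Thus

$$\Pr(S_t=S_t^Z=s)=\mathbb E\Big[\mathbb E\big[F_t\mid S_1,\zeta,(\xi_j)_{j\notin Z}\big]^2\Big]=\sum_{C\cap Z=\varnothing}\mathbb EF_{t,C}^2. \tag{4}$$

Draw $(t,C)$ with probability $(1-\gamma)\gamma^{t-1}\mathbb EF_{t,C}^2/d(s)$, and set $N_s=|C|+1$. These probabilities sum to one. The claim follows from $\Pr_u(C\cap Z=\varnothing)=u^{|C|}$. ∎

**Reduction to deterministic transitions.** Let $P$ be the state transition matrix under $\pi$. The associated *direct task* has the same $\nu$ and $\gamma$, its action is the next state, and its policy is $P$.

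Removing $(\zeta_j)_{j\in Z}$ from the conditioning in Eq. (4) gives the matching probability of the direct task. By Jensen's inequality, this can only decrease $\rho_s(u)$. Since $\rho_s(1)=1$ in both tasks, passing to the direct task can only decrease $w(s)$ and increase $\mathbb EN_s=1+\rho_s'(1)$. We may therefore prove all worst-case bounds for direct tasks.

With deterministic transitions, $(S_t,S_t^Z)$ is a Markov chain under $\Pr_u$, which we call the *pair chain*. On the diagonal, its coordinates take one common $P$-step with probability $u$ and independent $P$-steps otherwise. Off the diagonal, they take independent steps.

### A.2 The Upper Bound in Theorem 1

**Lemma 1 (Subset-sum potential).** *Let $d_1,\dots,d_n>0$ have total $D$ and $L$ distinct nonzero subset sums. There is a concave $C^1$ function $\Phi:[0,D]\to[0,\infty)$ with*

$$\Phi(0)=0,\qquad|\Phi'|\le L,\qquad\Phi(d_i)\le(L-1)d_i,$$

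*such that all independent Bernoulli variables $I_i$, with means $p_i$, satisfy*

$$\Phi\Big(\sum_id_ip_i\Big)-\mathbb E\,\Phi\Big(\sum_id_iI_i\Big)\ge\sum_id_ip_i(1-p_i). \tag{5}$$

*Proof.* List the subset sums as $0=v_0<\dots<v_L=D$. Set $\Phi(0)=0$ and $\Phi'(v_j)=L-2j$, and interpolate $\Phi'$ linearly. On a gap of length $\ell$ we then have $\Phi''=-2/\ell$.

Taking complements gives $v_{L-j}=D-v_j$, so $\Phi'(D-v)=-\Phi'(v)$. Hence $\Phi(D)=0$, and $\Phi\ge0$ by concavity. Every gap in $[0,d_i]$ has length at most $d_i$. Thus $\Phi''\le-2/d_i$ almost everywhere on that interval, and $\Phi(d_i)\le Ld_i-d_i$.

For Eq. (5), order the weights so that $d_1\ge\dots\ge d_n$, and put

$$X_i=\sum_{j\le i}d_jI_j+\sum_{j>i}d_jp_j.$$

Fix $I_1,\dots,I_{i-1}$ and let $v=\sum_{j<i}d_jI_j$. Both $X_{i-1}$ and $X_i$ lie in $[v,\,v+d_i+\dots+d_n]$. The points

$$v,\quad v+d_i,\quad v+d_i+d_{i+1},\quad\dots,\quad v+d_i+\dots+d_n$$

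are subset sums with spacing at most $d_i$. So $\Phi''\le-2/d_i$ almost everywhere on this interval, and

$$\Phi(X_i)\le\Phi(X_{i-1})+\Phi'(X_{i-1})\,d_i(I_i-p_i)-d_i(I_i-p_i)^2.$$

Take expectations and sum over $i$. ∎

**The set process.** Work in a direct task, so that $S_{t+1}=\xi_t(S_t)$. Let $B_0=\{s\}$. Given $B_k$, put each state $i$ in $B_{k+1}$ independently with probability $P(i,B_k)$. Then $B_k$ has the law of the set of states sent to $s$ by $k$ successive tables. Define

$$b(B)=\sum_id(i)\,P(i,B)\big(1-P(i,B)\big).$$

Let $\operatorname{Var}_j$ denote variance over $\xi_j$ with everything else fixed. Orthogonality gives

$$\sum_C|C|\,\mathbb EF_{t,C}^2=\sum_{j<t}\mathbb E\operatorname{Var}_jF_t.$$

We can write $F_t=\mathbf 1\{\xi_j(S_j)\in B\}$, where $B$ is determined by the later tables. This set is independent of $S_j$ and has the law of $B_{t-1-j}$. Hence $\operatorname{Var}_jF_t=P(S_j,B)(1-P(S_j,B))$. Substituting $t=j+1+k$ and summing over $j$ gives

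$$d(s)\,(\mathbb EN_s-1)=\sum_{k\ge0}\gamma^{k+1}\,\mathbb E\,b(B_k). \tag{6}$$

Apply Lemma 1 to the weights $d$. Since $d=(1-\gamma)\nu+\gamma\,dP$, concavity and nonnegativity give $\Phi(d(B))\ge\gamma\,\Phi((dP)(B))$. Eq. (5) now yields

$$\Phi(d(B_k))\ge\gamma\,\mathbb E\big[\Phi(d(B_{k+1}))\mid B_k\big]+\gamma\,b(B_k).$$

Multiply by $\gamma^k$, take expectations and telescope. The right side of Eq. (6) is at most $\Phi(d(s))\le(L(d)-1)d(s)$. Thus $\mathbb EN_s\le L(d)$. ∎

### A.3 Construction for Theorems 1 and 2

Let $P$ be irreducible with positive diagonal and stationary law $\bar d$. For $u<1$, the pair kernel dominates $(1-u)P\otimes P$, so it has a unique stationary law $\Pi$. Both marginals of $\Pi$ equal $\bar d$. For a state $x$, call $\rho(u)=\Pi(x,x)/\bar d(x)$ its *stationary matching function*. It is the limit of $\rho_x(u)$ in the direct task as $\gamma\to1$.

**Lemma 2 (Adding a trap).** *Add a state $y$. From $x$, move to $y$ with probability $\delta$, and otherwise follow $P$. From $y$, move to $x$ with probability $\delta^2$, and otherwise stay. For each $u\in(0,1)$, as $\delta\to0$, the new stationary matching function at $x$ tends to*

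$$(\mathcal T\rho)(u)=\frac{u\rho(u)}{2-u\rho(u)}.$$

*Proof.* Primes refer to the new chain, and $\mathcal S$ is the old state set. Observed only on $\mathcal S$, the new chain is $P$ with an extra holding probability $\delta$ at $x$. Hence $\bar d'(\cdot\mid\mathcal S)\to\bar d$. Balance at $y$ gives $\delta\bar d'(x)=\delta^2\bar d'(y)$. Therefore

$$\bar d'(\mathcal S)=O(\delta),\qquad\bar d'(x)=\delta(1+o(1)),\qquad\Pi'(y,y)=1-O(\delta).$$

Let $m=\Pi'(\mathcal S^2)$. The stationary flow out of $\mathcal S^2$ is at most $2\delta m$, and it equals the flow in. Thus $\Pi'(\cdot\mid\mathcal S^2)$ satisfies the old stationarity equations up to $O(\delta)$. By uniqueness, it converges to $\Pi$.

The flow into $\mathcal S^2$ is $u\delta^2(1+o(1))$, since pairs with exactly one coordinate at $y$ contribute $O(\delta^3)$. The exit probability is $\delta$ from a pair with exactly one coordinate at $x$, and $(2-u)\delta+O(\delta^2)$ from $(x,x)$. So the flow out is

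$$m\delta\big(2\bar d(x)-u\Pi(x,x)+o(1)\big)=m\delta\,\bar d(x)\big(2-u\rho(u)+o(1)\big).$$

Equating the flows gives $m\bar d(x)/\delta\to u/(2-u\rho(u))$. Finally, $\Pi'(x,x)=m\bar d(x)(\rho(u)+o(1))$. Divide by $\bar d'(x)$. ∎

Start from one state, with $\psi_1=1$, and define $\psi_{n+1}=\mathcal T\psi_n$. All these functions take values in $[0,1]$, so pointwise convergence implies convergence in $L^1(0,1)$. The map $\mathcal T$ is Lipschitz in that norm. By induction, and then letting $\gamma\to1$, the function $\psi_n$ is an $L^1$ limit of functions $\rho_x$ from $n$-state direct tasks.

**Upper bound in Theorem 2.** Put $\epsilon=1-u$. The recursion reads $1/\psi_{n+1}=2/(u\psi_n)-1$. Since $1/u\ge1+\epsilon$, induction gives

$$\psi_n(1-\epsilon)\le\frac1{1+(2^n-2)\epsilon}. \tag{7}$$

Integrating yields $w_n^*\le\ln(2^n-1)/(2^n-2)$.

**Sharpness in Theorem 1.** Suppose $\mathbb EN_s\le m$ in all $n$-state direct tasks. Bernoulli's inequality gives $\rho_s(1-\epsilon)\ge1-(m-1)\epsilon$. This inequality passes to the continuous limit $\psi_n$. Comparing with Eq. (7) as $\epsilon\to0$ gives $m\ge2^n-1$. ∎

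### A.4 The Lower Bound in Theorem 2

#### A.4.1 Killed Chains

A *killed chain* is a nonnegative $n\times n$ matrix $K$ with every row sum below one. The missing mass is the probability of death. Put $G=(I-K)^{-1}$.

Run independent copies $X,X'$ from $x$ at time zero. Let $\sigma$ be the first time $k\ge1$ at which both are alive and equal, with $\sigma=\infty$ if there is none. Define

$$R(x,s)=\Pr(\sigma<\infty,\ X_\sigma=s),\qquad\Gamma(x,s)=\mathbb E\,\#\{1\le k<\sigma:X_k=s\}.$$

Let $\Lambda(x)=1+\Gamma(x,x)$, the expected number of visits of $X$ to $x$ before the copies remeet. This is the sensitivity referred to in Section 3.2.

For a nonnegative row vector $\nu_0$, called the source, and $\epsilon=1-u$, set

$$d=\nu_0G,\qquad\mu=\nu_0(I-uK-\epsilon R)^{-1}.$$

The inverse is a convergent series of nonnegative matrices, because the row sums of $R$ are also below one. Throughout Appendix A.4, $B_k$ and $b$ are defined with $K$ in place of $P$.

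**Lemma 3.** *Every killed chain and source satisfy:*

*(a) $\mu=d-\epsilon\mu\Gamma$. In particular, $0\le\mu\le d$.*

*(b) $d(x)\Gamma(x,s)\le d(s)\Lambda(x)$.*

*(c) $d\Gamma\le(2^{n+1}-2)d$, and $\Lambda(x)\le2^{n+1}$.*

*Proof.* (a) Splitting visits at time $\sigma$ gives $G=I+\Gamma+RG$. Since also $G=I+KG$, we get $(K-R)G=\Gamma$. Multiply $\mu(I-K)=\nu_0-\epsilon\mu(K-R)$ on the right by $G$.

(b) The case $s=x$ is immediate. Otherwise, each counted visit to $s$ lies in an excursion from $x$ begun before $\sigma$. On average there are $\Lambda(x)$ such excursions, and each has conditional mean $G(x,s)/G(x,x)$ visits to $s$. The source mass that ever reaches $x$ is $d(x)/G(x,x)$, so $d(x)G(x,s)/G(x,x)\le d(s)$.

(c) Take two independent steps from $x$, then move both particles with the same $k$ random tables. The particles are independent until they meet and stay together afterward. The probability that only the first ends at $s$ is therefore $\Pr(X_{k+1}=s,\ \sigma>k+1)$. Conditioning on the tables and summing over $k$ gives

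$$\Gamma(x,s)=\sum_{k\ge0}\mathbb E\big[K(x,B_k)(1-K(x,B_k))\big],\qquad B_0=\{s\}. \tag{8}$$

Take $\Phi$ from Lemma 1, ignoring zero weights, and put $\Psi(v)=\Phi(v)+Lv$. This function also satisfies Eq. (5), and $0\le\Psi'\le2L\le2^{n+1}-2$. Since $dK\le d$,

$$b(B_k)\le\Psi(d(B_k))-\mathbb E\big[\Psi(d(B_{k+1}))\mid B_k\big].$$

Telescoping gives $(d\Gamma)(s)=\sum_k\mathbb E\,b(B_k)\le(2^{n+1}-2)d(s)$. Taking a unit source at $x$ and $s=x$ bounds $\Lambda(x)$. ∎

#### A.4.2 There Is Room for Only One Highly Sensitive Stage

A superscript $y$ refers to the killed chain obtained by deleting row and column $y$. Put $\Lambda_*=2^{0.9n}$.

**Lemma 4.** *For all sufficiently large $n$, every killed chain on $n$ states and all states $x\ne y$ satisfy $\min\{\Lambda(y),\Lambda^y(x)\}<\Lambda_*$.*

*Proof.* Assume $\Lambda^y(x)\ge\Lambda_*$. Write $\lesssim$ for inequality up to a universal polynomial in $n$. We will show $\Lambda(y)\lesssim2^{0.8n}$.

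Choose a strictly positive source. Add a vertex $\dagger$ and define edge flows

$$f(i,j)=d(i)K(i,j),\qquad f(i,\dagger)=d(i)(1-K(i,\mathcal S)),\qquad f(\dagger,j)=\nu_0(j).$$

These are the stationary flows of an irreducible chain that restarts from the source after death. Its invariant measure is $d$, with $d(\dagger)=\nu_0(\mathcal S)$. We use two facts valid for all finite irreducible chains (Aldous & Fill, 2002, Chapter 2):

- An excursion from $x$ traverses an edge $e$ an average of $f(e)/d(x)$ times.
- Let $\operatorname{cap}(i,j)=d(i)\Pr_i(\text{hit }j\text{ before returning to }i)$. The commute time between $i$ and $j$ is $d(\mathcal S\cup\{\dagger\})/\operatorname{cap}(i,j)$. Hence $1/\operatorname{cap}$ satisfies the triangle inequality.

**Step 1: Two clusters around $x$.** Set

$$c=d(x)\Pr\nolimits_x(\text{hit }y\text{ or }\dagger\text{ before returning to }x),\qquad q_0=2nc,\qquad q_1=2^{0.3n}q_0.$$

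For $m\in\{0,1\}$, call an edge *$m$-heavy* if its flow is at least $q_m$. Loops count as edges. The remaining edges have total flow at most $(n+1)^2q_m$. Let $U_m$ be the strongly connected component of $x$ in the $m$-heavy graph.

Neither cluster contains $y$ or $\dagger$. Indeed, $\operatorname{cap}(i,j)\ge f(i,j)$, so a simple heavy path from $x$ to $v\in\{y,\dagger\}$ would give $\operatorname{cap}(x,v)\ge q_m/n>c$. But $\operatorname{cap}(x,v)\le c$ by the definition of $c$.

We also have

$$\text{flow into }U_0=\text{flow out of }U_0\le2(n+1)^2q_0. \tag{9}$$

To see this, let $U^+$ be the set reachable from $x$ along $0$-heavy edges. No heavy edge leaves $U^+$, so the flow into $U^+$ is at most $(n+1)^2q_0$. Every heavy edge entering $U_0$ starts outside $U^+$ and is counted in that flow. The non-heavy edges contribute at most $(n+1)^2q_0$ more.

**Step 2: The clusters are large and aperiodic.** Let $K_m$ keep only the $m$-heavy edges inside $U_m$, and let $\Lambda_m(x)$ be its sensitivity. Obtain two $K_m$-chains from two $K^y$-chains by killing each at its first other step, which we call its exit. This can only delay their meeting.

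Consider the visits counted by $\Lambda^y(x)$. Those before the first copy exits are also counted by $\Lambda_m(x)$. Later ones occur only if the exit happens in an excursion that starts at a visit counted by $\Lambda_m(x)$.

An excursion of the restarting chain that uses only heavy edges is a closed walk through $x$, so it stays in $U_m$. Each excursion therefore exits with probability at most $(n+1)^2q_m/d(x)$. After the exit, the $K^y$-chain visits $x$ at most $d(x)/c$ times on average. Thus

$$\Lambda^y(x)\le\Lambda_m(x)\big(1+(n+1)^2q_m/c\big).$$

So $\Lambda_0(x)\gtrsim2^{0.9n}$ and $\Lambda_1(x)\gtrsim2^{0.6n}$. Applying Lemma 3(c) to $K_m$ gives

$$2^{n-|U_0|}\lesssim2^{0.1n},\qquad2^{n-|U_1|}\lesssim2^{0.4n}. \tag{10}$$

Suppose $K_m$ has period $\ell\ge2$. Choose a cyclic class $C$ with $|C|\le n/2$. Starting from $x$, it is occupied at times $k\ell+j$ for some $0\le j<\ell$. In period $k$, record $x$ if $X_{k\ell}=x$, and otherwise record $X_{k\ell+j}$.

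By the strong Markov property, the records form a killed chain on $C\cup\{x\}$. If the records of two copies agree, the copies have met at the time of recording. Every visit counted by $\Lambda_m(x)$ is therefore also counted for the record chain. Lemma 3(c) gives $\Lambda_m(x)\le2^{n/2+2}$, a contradiction for large $n$.

Both clusters are thus aperiodic. In a strongly connected aperiodic digraph on at most $n$ vertices, any ordered pair of vertices is joined by a walk of every length at least $(n-1)^2+1$ (Wielandt, 1950).

**Step 3: Splitting a cluster forces fluctuation.** Say that $B$ *splits* $U_m$ if it contains some but not all of $U_m$. Let $\mathbb E_B$ refer to the set process started at $B$, and put

$$\beta(B)=\sum_{k<n^2}\mathbb E_B\,b(B_k).$$

Call an edge $(i,j)$ in $\mathcal S^2$ *violated at step $k$* if $\mathbf 1\{i\in B_{k+1}\}\ne\mathbf 1\{j\in B_k\}$. Given $B_k$, write $p_i=K(i,B_k)$. The expected total flow of the violated edges is

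$$\sum_id(i)\big[p_i(1-p_i)+(K(i,\mathcal S)-p_i)p_i\big]\le2b(B_k).$$

Suppose $B$ splits $U_m$. Take $m$-heavy walks of length $n^2$ from $x$ to a point inside $B$ and to a point outside $B$. If no $m$-heavy edge were violated in the first $n^2$ steps, following these walks backward would give both $x\in B_{n^2}$ and $x\notin B_{n^2}$. So some such edge is always violated, and

$$\beta(B)\ge q_m/2\quad\text{whenever }B\text{ splits }U_m. \tag{11}$$

**Step 4: Two occupation bounds.** Start the set process at $\{y\}$. For nonempty $B$, let $\mathcal V(B)$ be its expected number of visits to $B$. The Markov property, Eq. (8) and Lemma 3(c) give

$$\sum_B\mathcal V(B)\beta(B)\le n^2\sum_k\mathbb E\,b(B_k)\le n^22^{n+1}d(y). \tag{12}$$

Each single set also satisfies

$$\mathcal V(B)\beta(B)\le2n^5d(y). \tag{13}$$

To prove Eq. (13), put $h=d(B)$. Both $d(B_k)$ and $\min\{d(B_k),h\}$ are nonnegative supermartingales. The expected $j$-step decreases of the latter, summed over all starting times, total at most $j\,d(y)$. Keeping only the times at which $B_k=B$ gives

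$$\mathcal V(B)\,\mathbb E_B\big(h-d(B_j)\big)^+\le j\,d(y).$$

Since $\mathbb E_B\,d(B_j)\le h$, it follows that $\mathcal V(B)\,\mathbb E_B|d(B_j)-h|\le2j\,d(y)$.

Now condition on $B_{j-1}$ and on all memberships in $B_j$ except that of state $i$. The two possible values of $d(B_j)$ differ by $d(i)$. With $p_i=K(i,B_{j-1})$, the conditional mean of $|d(B_j)-h|$ is therefore at least $d(i)p_i(1-p_i)$. Summing over $i$ gives

$$\mathbb E_B\,b(B_{j-1})\le n\,\mathbb E_B|d(B_j)-h|.$$

Multiplying by $\mathcal V(B)$ and summing over $1\le j\le n^2$ proves Eq. (13).

**Step 5: A potential outside the cluster.** Let $O=\mathcal S\setminus U_0$, so that $y\in O$. Build $\Psi$ as in Lemma 3(c), using only the weights on $O$. Its slope lies in $[0,2^{|O|+1}]$. The upward drift of $d(B_k\cap O)$ at a set $B$ is

$$e(B)=\big(f(O,B)-d(B\cap O)\big)^+.$$

Apply Eq. (5) to the memberships in $O$ and keep only the term for $y$ on its right side. With $p_y=K(y,B_k)$,

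$$d(y)p_y(1-p_y)\le\Psi(d(B_k\cap O))-\mathbb E\big[\Psi(d(B_{k+1}\cap O))\mid B_k\big]+2^{|O|+1}e(B_k).$$

Telescoping and using Eq. (8) gives

$$d(y)\Gamma(y,y)\le2^{|O|+1}\Big(d(y)+\sum_B\mathcal V(B)e(B)\Big). \tag{14}$$

Since $f(O,B\cap O)\le d(B\cap O)$, Eq. (9) gives $e(B)\le f(O,B\cap U_0)\le2(n+1)^2q_0$. We compare $e$ with $\beta$ in three cases.

- If $B\cap U_0=\varnothing$, then $e(B)=0$.
- If $B$ splits $U_0$, then Eq. (11) gives $e(B)\lesssim\beta(B)$. If it also splits $U_1$, then $e(B)\lesssim2^{-0.3n}\beta(B)$.
- If $B\supseteq U_0$, put $p_i=K(i,B)$. From $f(\mathcal S,B)\le d(B)$ we get $e(B)\le\sum_{i\in U_0}d(i)(1-p_i)$. Each $i\in U_0$ has a heavy edge into $U_0$, so $d(i)p_i\ge q_0$. Eq. (9) gives $d(i)(1-p_i)\le2(n+1)^2q_0$. Hence $p_i\ge1/(1+2(n+1)^2)$, and $e(B)\lesssim b(B)\le\beta(B)$.

At most $2^{n-|U_1|+1}$ sets do not split $U_1$. Use Eq. (13) for these sets and Eq. (12) for the others. With Eq. (10),

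$$\sum_B\mathcal V(B)e(B)\lesssim\big(2^{0.4n}+2^{0.7n}\big)d(y).$$

Eqs. (10) and (14) now give $\Lambda(y)\lesssim2^{0.1n}\,2^{0.7n}$. This is below $\Lambda_*$ for large $n$. ∎

#### A.4.3 Completing the Proof

For a direct task, take $K=\gamma P$ and $\nu_0=(1-\gamma)\nu$. Then $\nu_0G$ is the occupancy $d$ of Section 2.2.

Decompose the pair chain at its successive visits to the diagonal. The discounted kernel between visits is $u\gamma P+\epsilon\widetilde R$, where $\widetilde R$ weights the first meeting of two independent $P$-chains by $\gamma^\sigma$. The kernel $R$ weights the same meeting by $\gamma^{2\sigma}$, so $R\le\widetilde R$. Therefore

$$\rho_s(1-\epsilon)\ge\bar\rho_s:=\mu(s)/d(s),\qquad0\le\bar\rho_s\le1.$$

Let $n$ be large enough for Lemma 4, and fix $\epsilon\le1/(2n\Lambda_*)$. We claim that

$$\Lambda(y)\ge\Lambda_*\quad\Longrightarrow\quad\bar\rho_y\le4\bar\rho_s\ \text{ for every }s. \tag{15}$$

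Delete $y$ and use the source $\nu_0^y=\nu_0+d(y)K(y,\cdot)$ on the remaining states. Their occupancy is still $d$. Lemma 4 gives $\Lambda^y(x)<\Lambda_*$ for all $x\ne y$. Lemma 3(a) and (b) then give

$$\mu^y\ge(1-\epsilon n\Lambda_*)\,d\ge d/2.$$

We have $\mu=\nu_0+\mu(uK+\epsilon R)$ and $R\ge R^y$. So, on $\mathcal S\setminus\{y\}$,

$$\mu\ge u\bar\rho_y\,\nu_0^y+\mu\,(uK^y+\epsilon R^y).$$

Iterating gives $\mu\ge u\bar\rho_y\,\mu^y$. Since $u\ge1/2$, this proves Eq. (15).

By Lemma 3(a),

$$1=\bar\rho_s+\epsilon\sum_x\bar\rho_x\,\frac{d(x)\Gamma(x,s)}{d(s)}.$$

By Lemma 3(b), the states with $\Lambda(x)<\Lambda_*$ contribute at most $\epsilon n\Lambda_*\le1/2$. By Eq. (15) and Lemma 3(c), the others contribute at most $4\bar\rho_s\,\epsilon\,2^{n+1}$. Hence

$$\rho_s(1-\epsilon)\ge\frac1{2(1+2^{n+3}\epsilon)}\qquad\text{for }0\le\epsilon\le\frac1{2n\Lambda_*}.$$

Integrating over this range gives

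$$w(s)\ge2^{-n-4}\ln\Big(1+\frac{2^{0.1n+2}}n\Big).$$

This is at least a constant times $n2^{-n}$ for large $n$. The bound $w(s)\ge1/(2^n-1)$ covers the finitely many remaining $n$ after decreasing the constant. ∎

### A.5 Compensation and the Reference Cases

**Proof of Corollary 1.** For tabular policies the vectors $g_s$ are orthogonal. Eq. (2) gives $g^\top h_\phi=\sum_sw(s)\|g_s\|^2$, which proves both inequalities.

By Appendix A.1, there are direct tasks with $w(s)$ arbitrarily close to $w_n^*$. In such a task, split one action at $s$ into two equally likely copies with the same next state. Give them rewards $+1$ and $-1$, and set all other rewards to zero. The pair chain is unchanged and $V\equiv0$. Thus $g=g_s\ne0$ and $h_\phi=w(s)g$. ∎

**Balanced tasks.** Write $P_x$ for row $x$ of $P$. One step of the pair chain maps a law $\Pi$ to

$$P^\top\Pi P+u\sum_x\Pi(x,x)\big(\operatorname{diag}P_x-P_x^\top P_x\big).$$

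If $P$ is doubly stochastic, this map fixes $uI+(1-u)\mathbf 1\mathbf 1^\top$. For $u<1$, the stationary law is unique, so $\Pi(s,s)=1/(nu+n^2(1-u))$. Dividing by $1/n$ and integrating gives Eq. (3).

**Frequently visited states.** Eq. (4) and Jensen's inequality give $\Pr_u(S_t=S_t^Z=s)\ge\Pr(S_t=s)^2$. A second application, to the weights $(1-\gamma)\gamma^{t-1}$, gives $\rho_s(u)\ge d(s)$. Hence $w(s)\ge d(s)$.
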